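\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mAh}{\hat{\mathbf{A}}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Growth exponents for perturbed algebraically stable\\ diagonally implicit Runge--Kutta methods}
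\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed accuracy diagonally implicit Runge--Kutta (DIRK) methods solve their implicit stages with a cheap approximation of the right hand side, accurate to within $\eps$. For algebraically stable methods and contractive problems with Lipschitz constant $L$, Driscoll et al.\ \cite{Driscoll1} bounded the resulting perturbation error by a quantity that grows linearly with $L$ and with the number of steps $N$. In this work we show, under the same hypotheses, that this error is at most a constant times
$\eps\dt\,\min\{N\dt L,\;N^{1-1/q}\}$,
where the constant and $q\in[2,\infty]$ depend only on the coefficients of the method. If the method is consistent and no two of its abscissas differ by an integer, there is a matching worst case lower bound for every $N$, $\dt$, $L$ and $\eps$. The growth exponents $1-1/q$ that occur are exactly $1/2$, $3/4$, and the rational numbers in $[7/8,1]$. The two stage third order singly diagonally implicit (SDIRK) method has exponent $3/4$, so its perturbation error at a fixed final time is $O(\eps\dt^{1/4})$ uniformly in the stiffness. The implicit midpoint rule and the three stage fourth order SDIRK method have exponent $1$. We give an algebraically stable fourth order SDIRK method with exponent $7/8$, the smallest possible at that order.
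\end{abstract}

\noindent{\bf Classification codes:} 65L04, 65L06, 65L20, 65L70.

\section{Overview}

Stiff systems of ordinary differential equations
\begin{equation}\label{ODE}
y'=f(y),\qquad y(0)=y_0,
\end{equation}
are commonly integrated with diagonally implicit Runge--Kutta (DIRK) methods, whose cost lies mostly in the implicit solves. The mixed accuracy framework of Grant \cite{Grant} lowers this cost by using an approximation $f_\eps$ inside each solve, and $f$ itself everywhere else. Its performance in mixed precision was studied in \cite{Burnett,Herrera}. To choose the accuracy $\eps$ of $f_\eps$, one has to know how the perturbations accumulate over many steps.

This question was addressed by Driscoll et al.\ \cite{Driscoll1} for algebraically stable methods and contractive $f$ with $\|f'\|\le L$. Their Theorem 1 states that the difference $E_n$ between the unperturbed and perturbed numerical solutions satisfies
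\begin{subequations}\label{old}
\begin{align}
\|E_{n+1}\|&\le\|E_n\|+\dt^2L\Theta+\dt\sqrt{2\Omega L\dt},\label{old1}\\
\|E_{n+1}\|&\le\|E_n\|+\dt^2L\Theta\qquad\text{if }\dt\ge 2\Omega/(L\Theta^2),\label{old2}
\end{align}
\end{subequations}
with explicit $\Theta=O(\eps)$ and $\Omega=O(\eps^2)$. The second bound gives an error $O(\eps\dt LT_f)$ at the final time $T_f=N\dt$. Bounds of the same type for smooth, non-diagonal perturbations followed in \cite{Driscoll2}. The older theory of BS-stability \cite{Dekker,FSU,HS} bounds the error of a single step independently of $L$, which leads to $O(\eps T_f)$. All of these estimates add up the local errors, and so they are linear in $N$. Slower accumulation is known in special situations. For the backward Euler method the perturbed scheme is the hybrid extragradient--proximal point iteration of Solodov and Svaiter \cite{SS}, in which the errors add in squares. For Newton-type iterations in linear multistep methods, Spijker \cite{Spijker} found a class of problems on which the accumulated stopping error has higher order than the local estimates suggest.

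In this work we determine the rate of accumulation for DIRK methods. We attach to each algebraically stable method a number $q\in[2,\infty]$, and prove under the hypotheses of \cite{Driscoll1} that
\[
\|E_{n+1}\|^{\kappa}\le\|E_n\|^{\kappa}+(\Gamma\eps\dt)^{\kappa},\qquad \frac1\kappa=1-\frac1q,
\]
for all $\dt$, with $\Gamma$ depending only on the method. If the method is also consistent and no two abscissas differ by an integer, we show that the worst case of $\|E_N\|$ with $E_0=0$ lies between two constant multiples of
\begin{equation}\label{law}
\eps\dt\,\min\big\{N\dt L,\;N^{1-1/q}\big\}
=\eps\,\min\big\{\dt LT_f,\;\dt^{1/q}\,T_f^{1-1/q}\big\}.
\end{equation}
When $q$ is finite, the perturbation error therefore tends to zero with $\dt$ for fixed $\eps$ and $T_f$, uniformly in the stiffness. Neither \eqref{old} nor BS-stability gives this. Table \ref{tab} shows that the three methods studied in \cite{Driscoll1} differ in this respect.

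\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
method & order & $q$ & worst case over all $L$\\
\hline
backward Euler & 1 & $2$ & $\eps\,\dt^{1/2}\,T_f^{1/2}$\\
implicit midpoint rule & 2 & $\infty$ & $\eps\,T_f$\\
SDIRK3, \eqref{SDIRK3} & 3 & $4$ & $\eps\,\dt^{1/4}\,T_f^{3/4}$\\
SDIRK4, \eqref{SDIRK4} & 4 & $\infty$ & $\eps\,T_f$\\
four stage method \eqref{new} & 4 & $8$ & $\eps\,\dt^{1/8}\,T_f^{7/8}$\\
\hline
\end{tabular}
\caption{Final time perturbation error on contractive problems, up to constant factors.}\label{tab}
\end{table}

In Section \ref{sec:upper} we prove the upper bounds, first for two examples and then for a general method. In Section \ref{sec:lower} we construct problems that attain them. In Section \ref{sec:q} we give algebraic tests for $q$ and find all of its possible values, and in Section \ref{sec:methods} we find the best value at each order. In Section \ref{sec:corr} we apply the results to corrections, and Section \ref{sec:conc} contains our conclusions.

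\section{Stability analysis of perturbed methods}\label{sec:upper}

Let $f$ be a continuously differentiable map on a Euclidean space of any dimension, such that
\begin{equation}\label{contractive}
(x-y,\,f(x)-f(y))\le0,\qquad \|f'(y)\|\le L\qquad\text{for all }x,y.
\end{equation}
We compare the DIRK method
\begin{equation}\label{DIRK}
z^{(i)}=z_n+\dt\sum_{j=1}^{i}a_{ij}f(z^{(j)}),\qquad
z_{n+1}=z_n+\dt\sum_{i=1}^sb_if(z^{(i)})
\end{equation}
with any solution of its mixed accuracy version
\begin{equation}\label{MPDIRK}
y^{(i)}=y_n+\dt\sum_{j=1}^{i-1}a_{ij}f(y^{(j)})+\dt\,a_{ii}f_\eps(y^{(i)}),\qquad
y_{n+1}=y_n+\dt\sum_{i=1}^sb_if(y^{(i)}).
\end{equation}
The perturbation $h=f-f_\eps$ may be discontinuous. We only require that
\begin{equation}\label{pert}
\|h(y^{(i)})\|\le\eps_i\le\eps .
\end{equation}
Write $\mA=(a_{ij})$, $\vb=(b_i)\neq0$ and $\mB=\diag(\vb)$. Let $\mAh$ be the diagonal part of $\mA$, let $\ve$ be the vector of ones, and let $\vc=\mA\ve$ be the vector of abscissas. Throughout, the method is algebraically stable \cite{BB,Crouzeix}:
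\begin{equation}\label{coef}
b_i>0,\qquad M=\mB\mA+\mA^T\mB-\vb\vb^T\succeq0 .
\end{equation}
Zero weights are allowed in \cite{Driscoll1}, but this is no more general. If $b_i=0$ then $M_{ii}=0$, so $b_ja_{ji}=M_{ij}=0$ for all $j$. The stages with zero weight thus have no effect on the others, and we delete them. From $M_{ii}\ge0$ we get $a_{ii}\ge b_i/2>0$. Hence $\mA$ is invertible. The stages of \eqref{DIRK} are uniquely solvable because $y\mapsto y-\dt a_{ii}f(y)$ is continuous and strongly monotone.

The constants implied by $\lesssim$ and $O(\cdot)$ in the proofs depend only on $\mA$ and $\vb$.

Set $E_n=z_n-y_n$, $E^{(i)}=z^{(i)}-y^{(i)}$, $\psi_i=\dt\,(f(z^{(i)})-f(y^{(i)}))$ and $r_i=\dt\,a_{ii}h(y^{(i)})$. Then
\begin{subequations}\label{errors}
\begin{gather}
E^{(i)}=E_n+\sum_{j}a_{ij}\psi_j+r_i,\qquad E_{n+1}=E_n+\sum_ib_i\psi_i,\\
(\psi_i,E^{(i)})\le0,\qquad\|\psi_i\|\le\dt L\|E^{(i)}\|,\qquad\|r_i\|\le\dt\,a_{ii}\eps_i .\label{errors2}
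\end{gather}
\end{subequations}
For a vector $w$ and a tuple of vectors $\Psi=(\psi_1,\dots,\psi_s)$ we define
\[
\|\Psi\|^2=\sum_i\|\psi_i\|^2,\qquad
D(\Psi)=\sum_{i,j}M_{ij}(\psi_i,\psi_j)\ge0,\qquad
F_i(w,\Psi)=\Big(\psi_i,\;w+\sum_ja_{ij}\psi_j\Big).
\]
Our starting point is the energy identity of \cite{BB,Crouzeix}.

\begin{lem}\label{lem:energy}
For all $w$ and $\Psi$,
\begin{equation}\label{energy}
\Big\|w+\sum_ib_i\psi_i\Big\|^2=\|w\|^2-D(\Psi)+2\sum_ib_iF_i(w,\Psi).
\end{equation}
If \eqref{errors} holds, then $F_i(E_n,\Psi)\le\dt\,a_{ii}\eps_i\|\psi_i\|$.
\end{lem}

\begin{proof}
Expand the square and substitute $(\psi_i,w)=F_i-\sum_ja_{ij}(\psi_i,\psi_j)$ to get \eqref{energy}. The inequality follows from $F_i(E_n,\Psi)=(\psi_i,E^{(i)})-(\psi_i,r_i)$.
\end{proof}

The proof of \eqref{old} discards the term $D(\Psi)$. We will keep it, because the perturbation can increase the error only when $\Psi$ is nonzero, and for many methods a nonzero $\Psi$ forces some dissipation. First we record what can be shown without this term.

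\subsection{Bounding the stage increments}

We use the constants of \cite{Driscoll1}. Let $\mP=|(\mA-\mAh)\mA^{-1}|$, with the absolute value taken entrywise, and put
\[
(K_i)=(\mI-\mP)^{-1}(\mI+\mP)\ve,\qquad
(C_i)=(\mI-\mP)^{-1}(\mI+\mP)\mAh(\eps_1,\dots,\eps_s)^T .
\]
In \eqref{old}, $\Theta=\sum_i\eps_ib_ia_{ii}K_i$ and $\Omega=\sum_i\eps_ib_ia_{ii}C_i$. We also set
\[
\sigma_i=\frac{\dt L}{\sqrt{1+(a_{ii}\dt L)^2}}\le\min\Big\{\dt L,\frac1{a_{ii}}\Big\}.
\]
The next lemma applies the argument of \cite[Lemma 2]{Driscoll1} to the increments $\psi_i$.

\begin{lem}\label{lem:stage}
If \eqref{errors} holds, then $\|\psi_i\|\le\sigma_i\,(K_i\|E_n\|+\dt\,C_i)$.
\end{lem}

\begin{proof}
Let $X_i=E^{(i)}-a_{ii}\psi_i$ and $Y_i=E_n+r_i$. By \eqref{errors2},
$\|X_i\|^2\ge\|E^{(i)}\|^2+a_{ii}^2\|\psi_i\|^2$, and therefore $\|E^{(i)}\|\le\|X_i\|$ and $\|\psi_i\|\le\sigma_i\|X_i\|$. With $\mathbf E=(E^{(i)})_i$ we have
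\[
X=Y+(\mA-\mAh)\Psi=Y+(\mA-\mAh)\mA^{-1}(\mathbf E-Y).
\]
Taking the norm of each component gives $(\mI-\mP)(\|X_i\|)_i\le(\mI+\mP)(\|Y_i\|)_i$. The matrix $\mP$ is nonnegative and strictly lower triangular, so $(\mI-\mP)^{-1}$ is nonnegative. Hence $\|X_i\|\le K_i\|E_n\|+\dt\,C_i$.
\end{proof}

\begin{prop}\label{prop:linear}
Under \eqref{contractive}, \eqref{pert} and \eqref{coef}, for every $\dt>0$,
\begin{equation}\label{linear}
\|E_{n+1}\|\le\|E_n\|+\dt\,\min\Big\{\sum_ib_i\sigma_iC_i,\;\Big(2\sum_i\eps_ib_ia_{ii}\sigma_iC_i\Big)^{1/2}\Big\}.
\end{equation}
In particular, $\|E_{n+1}\|-\|E_n\|\lesssim\eps\dt\min\{\dt L,1\}$.
\end{prop}

\begin{proof}
We split the error as in the theory of BS-stability \cite{FSU}. Let $\tilde z$ be the result of one step of \eqref{DIRK} from $y_n$. Lemma \ref{lem:energy} with $\eps_i=0$ gives $\|z_{n+1}-\tilde z\|\le\|E_n\|$. The steps that produce $\tilde z$ and $y_{n+1}$ satisfy \eqref{errors} with zero initial difference, so their increments obey $\|\psi_i\|\le\dt\,\sigma_iC_i$. Now use $\|\tilde z-y_{n+1}\|\le\sum_ib_i\|\psi_i\|$ and, from Lemma \ref{lem:energy}, $\|\tilde z-y_{n+1}\|^2\le2\dt\sum_i\eps_ib_ia_{ii}\|\psi_i\|$.
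\end{proof}

The second entry of the minimum is at most $\sqrt{2\Omega L\dt}$, which is at most $\dt L\Theta$ when $\dt\ge2\Omega/(L\Theta^2)$. Thus \eqref{linear} implies both bounds in \eqref{old}. It is still linear in $N$, and we now look at two methods for which the growth is slower.

\subsection{Two examples of sublinear growth}

\subsubsection{The backward Euler method}
Here $a_{11}=b_1=M=1$, and Lemma \ref{lem:energy} gives
\[
\|E_{n+1}\|^2\le\|E_n\|^2-\|\psi_1\|^2+2\eps\dt\|\psi_1\|\le\|E_n\|^2+(\eps\dt)^2 .
\]
So $\|E_N\|\le\eps\dt\sqrt N$ when $E_0=0$. This is essentially the estimate behind \cite{SS}. It relies on $M$ being positive definite, which is impossible for a method of order two or more (see Section \ref{sec:methods}).

\subsubsection{The SDIRK3 method}
The two stage third order method has
\begin{equation}\label{SDIRK3}
\mA=\begin{pmatrix}\gamma&0\\1-2\gamma&\gamma\end{pmatrix},\quad
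\vb=\frac12\begin{pmatrix}1\\1\end{pmatrix},\quad
M=\Big(\gamma-\frac14\Big)\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad
\gamma=\frac{3+\sqrt3}{6}.
\end{equation}
Now $D(\Psi)$ controls only $\psi_1-\psi_2$. We gain control of $\psi_1+\psi_2$ by giving slightly different weights to the contractivity conditions at the two stages.

\begin{prop}\label{prop:sdirk3}
For the method \eqref{SDIRK3}, under \eqref{contractive} and \eqref{pert} and with $y_0=z_0$,
\[
\|E_N\|\le\eps\dt\,\min\big\{(3\gamma-1)N\dt L,\;3N^{3/4}\big\}\qquad\text{for all $N$ and $\dt$.}
\]
\end{prop}

\begin{proof}
Take $\eps_i=\eps$, so that $C_1=\gamma\eps$ and $C_2=(5\gamma-2)\eps$. Since $(3\gamma-1)/\gamma=\sqrt3$, Proposition \ref{prop:linear} gives $\|E_N\|\le N\eps\dt\min\{(3\gamma-1)\dt L,\sqrt3\}$. This proves the first bound, and the second for $N\le9$.

Write $\psi_1=u+v$, $\psi_2=u-v$ and $F_i=F_i(E_n,\Psi)$. Then
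\[
D=(4\gamma-1)\|v\|^2,\qquad
F_1-F_2=2(v,E_n)+4\gamma(u,v)+(2\gamma-1)\big(\|u\|^2-\|v\|^2\big).
\]
Let $0<\omega\le0.1$. By \eqref{energy},
\[
\|E_{n+1}\|^2-\|E_n\|^2=-\big[D+\omega(F_1-F_2)\big]+\big[(1+\omega)F_1+(1-\omega)F_2\big].
\]
By Lemma \ref{lem:energy} and the Cauchy--Schwarz inequality, the second bracket is at most $2\gamma\eps\dt\,S$, where
\[
S^2=\tfrac{1+\omega}2\|\psi_1\|^2+\tfrac{1-\omega}2\|\psi_2\|^2=\|u\|^2+\|v\|^2+2\omega(u,v).
\]
The first bracket equals $\|v\|^2+2\omega(v,E_n)+0.3\,\omega S^2+Q$, with
\begin{align*}
Q&=\omega(2\gamma-1.3)\|u\|^2+\omega(4\gamma-0.6\,\omega)(u,v)+\big(4\gamma-2-\omega(2\gamma-0.7)\big)\|v\|^2\\
&\ge0.27\,\omega\|u\|^2-3.2\,\omega\|u\|\|v\|+\|v\|^2\ge0 .
\end{align*}
The last step holds because $(3.2\,\omega)^2\le1.08\,\omega$. Maximizing over $v$ and $S$ separately, and using $\gamma^2/0.3<2.1$, we find
\[
\|E_{n+1}\|^2\le(1+\omega^2)\|E_n\|^2+2.1\,(\eps\dt)^2/\omega .
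\]
Suppose that $n\ge9$ and $\|E_n\|^2\le9n^{3/2}(\eps\dt)^2$. The choice $\omega=0.3/\sqrt n$ gives
\[
\|E_{n+1}\|^2\le\big(9n^{3/2}+7.81\sqrt n\big)(\eps\dt)^2\le9(n+1)^{3/2}(\eps\dt)^2,
\]
which completes the induction.
\end{proof}

\subsection{General DIRK methods}

For a general method we measure how much the scheme must dissipate when the problem dissipates nothing. We call $(w,\Psi)$ a \emph{conservative configuration} if $\|w\|=1$ and $F_i(w,\Psi)=0$ for all $i$. Only inner products matter here, so we pass to Gram matrices, as is done in performance estimation \cite{DT,Ryu}. A related one step extremal problem, without perturbations, was studied by Hairer and Zennaro \cite{HZ}.

For a symmetric $s\times s$ matrix $G$, define $\delta(G)\in\R^s$ by $\delta(G)_i=\sum_ja_{ij}G_{ij}$. If $G$ is the Gram matrix of $\Psi$, then
\[
F_i(w,\Psi)=(\psi_i,w)+\delta(G)_i,\qquad D(\Psi)=\tr(MG),\qquad\|\Psi\|^2=\tr G .
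\]
The Gram matrices that come from conservative configurations therefore form the set
\[
\cG=\left\{G:\begin{pmatrix}1&-\delta(G)^T\\-\delta(G)&G\end{pmatrix}\succeq0\right\}
=\big\{G:\;G\succeq\delta(G)\delta(G)^T\big\},
\]
and each of them is realized in $\R^{s+1}$. This set is closed and convex, and it contains $\tau\mI$ for all small $\tau\ge0$. It is bounded, because $F_i=0$ implies $a_{ii}\|\psi_i\|\le1+\sum_{j<i}|a_{ij}|\|\psi_j\|$. With $t_*^2=\max_{G\in\cG}\tr G>0$, we define the least dissipation at increment size $t$ by
\begin{equation}\label{d}
d(t)=\min\big\{\tr(MG):\;G\in\cG,\ \tr G=t^2\big\},\qquad0\le t\le t_* .
\end{equation}

\begin{lem}\label{lem:q}
Either $d(t)=0$ for all small $t$, or there is a unique rational number $q\ge2$ such that $t^q\lesssim d(t)\lesssim t^q$ on $[0,t_*]$.
\end{lem}

\begin{proof}
Since $\theta\cG\subset\cG$ for $0\le\theta\le1$, the ratio $d(t)/t^2$ is nondecreasing. So either $d$ vanishes near $0$, or it is positive on $(0,t_*]$. In the second case we use two standard facts \cite{BCR,DM}. By the Tarski--Seidenberg theorem, the function \eqref{d} is semialgebraic. By Puiseux expansion, for a positive semialgebraic function on $(0,t_*]$ there is a rational $q$ such that $d(t)/t^q$ has a finite positive limit as $t\to0$. Monotonicity of $d$ extends the resulting bounds to $[0,t_*]$. Finally, $d(t)\le\|M\|t^2$ forces $q\ge2$.
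\end{proof}

We call $q$ the \emph{dissipation exponent} of the method, and set $q=\infty$ and $1/q=0$ in the first case. A perturbed step does not give an exactly conservative configuration, so we need the following extension.

\begin{lem}\label{lem:repair}
Let $q<\infty$ and $\eta_0=1/(4\|\delta(\mI)\|)$. If $\|w\|=1$ and $\eta=\big(\sum_iF_i(w,\Psi)^2\big)^{1/2}\le\eta_0$, then
\[
\|\Psi\|^q\lesssim D(\Psi)+\eta^2 .
\]
\end{lem}

\begin{proof}
Let $G$ be the Gram matrix of $\Psi$, and let $x_i=(\psi_i,w)$. Then $G\succeq xx^T$ and $\delta(G)=F-x$, where $F=(F_i)_i$. Put $\tilde G=\frac12(G+4\eta^2\mI)$. We have $\delta(\tilde G)=\frac12(\beta-x)$ with $\beta=F+4\eta^2\delta(\mI)$, and $\|\beta\|\le2\eta$. Hence
\[
\delta(\tilde G)\delta(\tilde G)^T\preceq\tfrac12(xx^T+\beta\beta^T)\preceq\tilde G,
\]
so $\tilde G\in\cG$. By Lemma \ref{lem:q},
$\|\Psi\|^q\lesssim(\tr\tilde G)^{q/2}\lesssim\tr(M\tilde G)=\frac12D(\Psi)+2\eta^2\tr M$.
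\end{proof}

We can now prove the main estimate.

\begin{thm}\label{thm:upper}
Let the method satisfy \eqref{coef}, let $q$ be its dissipation exponent, and let $1/\kappa=1-1/q$. There is a constant $\Gamma$, depending only on $\mA$ and $\vb$, such that under \eqref{contractive} and \eqref{pert}, for every $\dt>0$,
\begin{equation}\label{onestep}
\|z_{n+1}-y_{n+1}\|^\kappa\le\|z_n-y_n\|^\kappa+(\Gamma\eps\dt)^\kappa .
\end{equation}
If $y_0=z_0$, then for every $N$,
\begin{equation}\label{upper}
\|z_N-y_N\|\le\Gamma\,\eps\dt\,\min\big\{N\dt L,\;N^{1-1/q}\big\}.
\end{equation}
\end{thm}

\begin{proof}
Proposition \ref{prop:linear} gives \eqref{onestep} if $q=\infty$ or $E_n=0$. We may therefore assume that $q<\infty$ and $\|E_{n+1}\|>\|E_n\|>0$. Divide all the vectors in \eqref{errors} by $\|E_n\|$, and let $\rho$ be $\eps\dt$ divided by the same number. After this scaling $\|E_n\|=1$, and we must show that $\|E_{n+1}\|^\kappa-1\lesssim\rho^\kappa$. Let $t=\|\Psi\|$, which is positive, and let $\rho_0\in(0,1]$ be a constant to be chosen.

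Suppose that $\rho\le\rho_0$. Lemma \ref{lem:stage} gives $t\lesssim1$. Let $F_i^+$ and $F_i^-$ be the positive and negative parts of $F_i(E_n,\Psi)$. By Lemma \ref{lem:energy},
\begin{equation}\label{balance}
\big(\|E_{n+1}\|^2-1\big)+D(\Psi)+2\sum_ib_iF_i^-=2\sum_ib_iF_i^+\lesssim\rho t .
\end{equation}
Every term on the left is nonnegative and every $b_i$ is positive. Therefore $D(\Psi)\lesssim\rho t$, and $\eta=(\sum_iF_i^2)^{1/2}\lesssim\rho t\lesssim\rho$, with constants independent of $\rho_0$. Fix $\rho_0$ so small that this implies $\eta\le\eta_0$. Lemma \ref{lem:repair} then gives $t^q\lesssim\rho t$, that is, $t\lesssim\rho^{1/(q-1)}$. Since $\kappa\le2$ and $\|E_{n+1}\|>1$, we conclude from \eqref{balance} that
\[
\|E_{n+1}\|^\kappa-1\le\|E_{n+1}\|^2-1\lesssim\rho^{1+1/(q-1)}=\rho^\kappa .
\]
If $\rho>\rho_0$, Proposition \ref{prop:linear} gives $\|E_{n+1}\|\lesssim1+\rho\lesssim\rho$. This proves \eqref{onestep}. Summing \eqref{linear} and \eqref{onestep} over the steps gives the two bounds in \eqref{upper}.
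\end{proof}

\begin{rmk}\label{rmk:residual}
The proof uses the perturbation only through the bound on $\|r_i\|$. It therefore also covers the algebraically stable methods of \cite{Driscoll2}, in which $r_i$ is $\dt$ times a fixed linear combination of the values $h(y^{(j)})$. It does require that the update in \eqref{MPDIRK} use $f$ rather than $f_\eps$. Note also that, while $\Gamma$ is independent of the problem, the accuracy $\eps$ of a particular solver may depend on $L$.
\end{rmk}

\section{Understanding the worst case: a matching lower bound}\label{sec:lower}

In this section we show that \eqref{upper} cannot be improved beyond its constant, provided that
\begin{equation}\label{times}
\sum_ib_i=1,\qquad c_i-c_j\notin\mathbb Z\quad\text{for }i\ne j .
\end{equation}
Under this condition the stage times $(n+c_i)\dt$ are all different. We can then prescribe a separate matrix at each stage, as in the study of non-autonomous linear stability \cite{BB}. We first choose these matrices, and then embed them in an autonomous problem.

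\subsection{A perturbed linear recursion}

Given skew-symmetric matrices $Z_{n,i}$ and vectors $p_{n,i}$, consider the recursion in $\R^{s+1}$
\begin{equation}\label{rec}
x_n^{(i)}=x_n+\sum_{j}a_{ij}Z_{n,j}x_n^{(j)}-a_{ii}p_{n,i},\qquad
x_{n+1}=x_n+\sum_ib_iZ_{n,i}x_n^{(i)},\qquad x_0=0 .
\end{equation}
It is well defined because each $\mI-a_{ii}Z_{n,i}$ is invertible.

\begin{lem}\label{lem:rec}
There are $t_0\in(0,t_*]$ and $\beta_0>0$, depending only on the method, with the following property. For $0<t\le t_0$ and $\rho>0$, one can choose the data in \eqref{rec} with $\|Z_{n,i}\|\le2t$ and $\|p_{n,i}\|\le\rho$ so that
\[
\|x_{n+1}\|\ge(1-d(t))\|x_n\|+\beta_0\rho t\qquad\text{for all }n .
\]
\end{lem}

\begin{proof}
We describe step $n$ and drop the index $n$ from the data. Take a conservative configuration $(w,\Psi)$ in $\R^{s+1}$ with $\|\Psi\|=t$ and $D(\Psi)=d(t)$. After an orthogonal transformation of this configuration, $x_n=\|x_n\|w$. The vector $W_i=w+\sum_ja_{ij}\psi_j=w+O(t)$ is orthogonal to $\psi_i$, and $\|W_i\|\ge\frac12$ if $t_0$ is small. Set
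\[
Z_i=\frac{\psi_iW_i^T-W_i\psi_i^T}{\|W_i\|^2},\qquad p_i=\rho\,\frac{\psi_i}{\|\psi_i\|},
\]
with $p_i=0$ if $\psi_i=0$. Then
\[
\|Z_i\|=\frac{\|\psi_i\|}{\|W_i\|}\le2t,\qquad Z_iW_i=\psi_i,\qquad Z_ip_i=-\rho\|\psi_i\|\frac{W_i}{\|W_i\|^2}.
\]
Without the terms $p_i$, a step from $w$ has stages $W_i$ and result $w^+=w+\sum_ib_i\psi_i$. By \eqref{energy}, $\|w^+\|^2=1-d(t)$. With the terms $p_i$, a step from $0$ has stages $-a_{ii}p_i+O(\rho t)$, and so its result is
\[
v=-\sum_ib_ia_{ii}Z_ip_i+O(\rho t^2)=\rho\Big(\sum_ib_ia_{ii}\|\psi_i\|\Big)w+O(\rho t^2).
\]
By linearity $x_{n+1}=\|x_n\|w^++v$. Using $\|w^+\|\le1$, $w^+=w+O(t)$ and $\sum_i\|\psi_i\|\ge t$, we get
\[
\|x_{n+1}\|\ge(x_{n+1},w^+)\ge(1-d(t))\|x_n\|+\rho t\min_i(b_ia_{ii})-O(\rho t^2).
\]
The claim follows with $\beta_0=\frac12\min_i(b_ia_{ii})$ and $t_0$ small enough.
\end{proof}

\subsection{An autonomous contractive problem}

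\begin{lem}\label{lem:auto}
Assume \eqref{times}. Let $x_N\neq0$ come from \eqref{rec} with $\|Z_{n,i}\|\le\dt L/2$ and $\|p_{n,i}\|\le\eps\dt$. Then there are smooth maps $f$ and $f_\eps$ on $\R^{s+2}$ such that $f$ satisfies \eqref{contractive}, $\|f-f_\eps\|\le\eps$ everywhere, and the solutions of \eqref{DIRK} and \eqref{MPDIRK} with $y_0=z_0=0$ are unique and satisfy $\|z_N-y_N\|\ge\frac12\|x_N\|$.
\end{lem}

\begin{proof}
The times $\tau_{n,i}=(n+c_i)\dt$, $0\le n<N$, are distinct. Using bump functions with disjoint supports, choose smooth compactly supported functions $J(\tau)$ and $k(\tau)$, with $J(\tau)$ skew-symmetric, such that
\[
\|J\|\le L/2,\qquad\|k\|\le\eps,\qquad\dt\,J(\tau_{n,i})=Z_{n,i},\qquad\dt\,k(\tau_{n,i})=p_{n,i}.
\]
We next choose a damping rate $\nu$, a cutoff $\chi$ and a speed $V$, in this order.

Let $\tau^\nu_{n,i}$ be the stage values of \eqref{DIRK} for $\tau'=1-\nu\tau$, $\tau(0)=0$. Modify \eqref{rec} by replacing $Z_{n,i}$ with $\dt\,(J(\tau^\nu_{n,i})-\nu\mI)$ and $p_{n,i}$ with $\dt\,k(\tau^\nu_{n,i})$. The modified recursion depends continuously on $\nu\ge0$, and for $\nu=0$ it is \eqref{rec}. Fix $\nu\in(0,L/4]$ so that its final value has norm at least $\frac12\|x_N\|$. Let $R>0$ exceed the norms of all its stages.

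Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,R]$ and to $0$ for large arguments, with $|r\chi'(r)|\le\nu/L$. A sufficiently slowly varying function of $\log r$ has these properties. Choose $V>0$ with $\sup\|J'\|\,\sup_rr\chi(r)\le\nu V/2$. For $(x,\xi)\in\R^{s+1}\times\R$ define
\[
f(x,\xi)=\begin{pmatrix}\chi(\|x\|)J(\xi/V)x-\nu x\\ V-\nu\xi\end{pmatrix},\qquad
f_\eps(x,\xi)=f(x,\xi)-\begin{pmatrix}k(\xi/V)\\0\end{pmatrix}.
\]
The Jacobian of $f$ is the sum of the skew-symmetric matrix $\diag(\chi J,0)$, the matrix $-\nu\mI$, a term containing $\chi'$, and a term containing $J'$. Each of the last two terms has norm at most $\nu/2$. Hence $(v,f'v)\le0$ for all $v$, and $\|f'\|\le L/2+2\nu\le L$. This gives \eqref{contractive}.

In both \eqref{DIRK} and \eqref{MPDIRK} the last component of the stages is $V\tau^\nu_{n,i}$. This fixes the value of $h$ at each stage, so the perturbed stage equations are uniquely solvable too. The $x$ component of $z_n$ is zero. The $x$ component of $y_n$ is the solution of the modified recursion, since $\chi=1$ at all of its stages. The lemma follows.
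\end{proof}

\begin{thm}\label{thm:lower}
Let the method satisfy \eqref{coef} and \eqref{times}. There is a constant $\Gamma_0>0$, depending only on $\mA$ and $\vb$, with the following property. For every $N\ge1$ and all $\dt,L,\eps>0$ there are smooth maps $f$ and $f_\eps$ on $\R^{s+2}$ satisfying \eqref{contractive} and \eqref{pert} for which, with $y_0=z_0=0$,
\[
\|z_N-y_N\|\ge\Gamma_0\,\eps\dt\,\min\big\{N\dt L,\;N^{1-1/q}\big\}.
\]
\end{thm}

\begin{proof}
Let $\rho=\eps\dt$ and $t=\theta\min\{\dt L,N^{-1/q}\}$, where $0<\theta\le\min\{t_0,1/4\}$. By Lemma \ref{lem:q} we can fix $\theta$, depending only on the method, so that $Nd(t)\le\frac12$. (If $q=\infty$, we take $\theta$ so small that $d$ vanishes on $[0,\theta]$.) Lemma \ref{lem:rec} gives
\[
\|x_N\|\ge\beta_0\rho t\sum_{j=0}^{N-1}(1-d(t))^j\ge\tfrac12\beta_0\rho\,tN .
\]
Since $2t\le\dt L/2$, Lemma \ref{lem:auto} applies, and the theorem holds with $\Gamma_0=\beta_0\theta/4$.
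\end{proof}

\begin{rmk}
Theorems \ref{thm:upper} and \ref{thm:lower} together give \eqref{law}. The extremal problem depends on $N$, $\dt$, $L$ and $\eps$. What is shown is that no bound in terms of these four quantities can be better by more than a constant factor. A particular problem or solver may have smaller errors.
\end{rmk}

\section{Determining the exponent $q$}\label{sec:q}

\subsection{Algebraic criteria}
The most important values of $q$ can be recognized from the kernel of $M$, without solving \eqref{d}. The repeated square roots in the next proof are familiar from Sturm's error bounds for linear matrix inequalities \cite{Sturm}.

\begin{lem}\label{lem:criteria}
Let the method satisfy \eqref{coef}.
\begin{enumerate}
\item[(a)] If $M$ is positive definite, then $q=2$. Otherwise $q\ge4$.
\item[(b)] If there is a nonzero $G\succeq0$ with $MG=0$ and $M\delta(G)=0$, then $q\ge8$. Otherwise $q\le4$.
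\item[(c)] $q=\infty$ if and only if there is a nonzero $G\succeq0$ with $MG=0$ and $\delta(G)\in\operatorname{range}G$.
\end{enumerate}
\end{lem}

\begin{proof}
For $G\succeq0$, the conditions $\tr(MG)=0$ and $MG=0$ are equivalent. Also, by Lemma \ref{lem:q}, if there are $G_\tau\in\cG$ with $\tr G_\tau\gtrsim\tau$ and $\tr(MG_\tau)\lesssim\tau^j$ for all small $\tau>0$, then $q\ge2j$.

(a) If $M$ is positive definite then $d(t)\gtrsim t^2$, so $q=2$. Otherwise take $x\ne0$ with $Mx=0$, and let $G_\tau=\tau xx^T+\mu\tau^2\mI$ with $\mu>\|\delta(xx^T)\|^2$. For small $\tau$ we have $\|\delta(G_\tau)\|^2\le\mu\tau^2$, so $G_\tau\in\cG$. Since $\tr(MG_\tau)=\mu\tau^2\tr M$, we get $q\ge4$.

(b) Given such a $G$, put $x=\delta(G)$ and
\[
G_\tau=\tau G+2\tau^2xx^T+\mu\tau^4\mI,\qquad\mu>8\|\delta(xx^T)\|^2 .
\]
Then $\delta(G_\tau)=\tau x+\beta$ with $\beta=2\tau^2\delta(xx^T)+O(\tau^4)$. For small $\tau$,
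\[
\delta(G_\tau)\delta(G_\tau)^T\preceq2\tau^2xx^T+2\|\beta\|^2\mI\preceq G_\tau .
\]
Since $\tr(MG_\tau)=\mu\tau^4\tr M$, we get $q\ge8$.

If there is no such $G$, then $\tr(MG)+\|M\delta(G)\|$ is positive on the compact set $\{G\succeq0:\tr G=1\}$. By homogeneity, $\tr G\lesssim\tr(MG)+\|M\delta(G)\|$ for all $G\succeq0$. On the bounded set $\cG$ we have $\delta(G)^TM\delta(G)\le\tr(MG)$, and hence $\tr G\lesssim\tr(MG)^{1/2}$. Thus $d(t)\gtrsim t^4$.

(c) We have $q=\infty$ exactly when some nonzero $G\in\cG$ satisfies $MG=0$. If $G\succeq\delta(G)\delta(G)^T$, then $\delta(G)\in\operatorname{range}G$. Conversely, if $G\succeq0$ and $\delta(G)\in\operatorname{range}G$, then $G\succeq\tau\,\delta(G)\delta(G)^T$ for small $\tau>0$, which says that $\tau G\in\cG$.
\end{proof}

\subsection{The possible exponents}
Lemma \ref{lem:criteria} excludes all values of $q$ below $8$ except $2$ and $4$. There are no further gaps among the rational numbers.

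\begin{thm}\label{thm:values}
The dissipation exponents of the DIRK methods satisfying \eqref{coef} are exactly $2$, $4$, the rational numbers $q\ge8$, and $\infty$. Each of them is attained by a method that also satisfies \eqref{times}.
\end{thm}

\begin{proof}
Lemmas \ref{lem:q} and \ref{lem:criteria} rule out all other values. Backward Euler has $q=2$. The implicit midpoint rule has $M=0$, so $q=\infty$. For \eqref{SDIRK3} the kernel of $M$ is spanned by $\ve$, and $\delta(\ve\ve^T)=\vc$ is not in it, so $q=4$. These three methods satisfy \eqref{times}. It remains to attain $q_0=4m/k$, where $k\ge1$ and $m\ge2k$ are integers.

\smallskip\noindent{\bf The method.}
Let $\mathcal U=\spn\{1,\theta^k,\theta^{k+1},\dots,\theta^m\}$, a space of polynomials in $\theta$. Index $\R^{2m+1}$ by $i=0,\dots,2m$. Let $\Pi$ be the orthogonal projector onto $\{(\phi(i))_i:\phi\in\mathcal U\}$, and $\bar\Pi$ the one onto the constant vectors. Let $\Pi_0$ be $\Pi$ with row and column $0$ deleted. We take $s=4m$ and
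\[
\mA=\begin{pmatrix}\frac12\mI&0\\ \Pi_0&\frac12\mI\end{pmatrix},\qquad\vb=\frac{\ve}{2m+1}.
\]
Write $\Psi=(u_1,\dots,u_{2m},v_1,\dots,v_{2m})$ and put $u_0=v_0=0$. Then
\begin{align}
(2m+1)D(\Psi)&=\|u\|^2+\|v\|^2+2(v,\Pi u)-\|\bar\Pi(u+v)\|^2\nonumber\\
&=\|(\mI-\Pi)u\|^2+\|(\mI-\Pi)v\|^2+\|(\Pi-\bar\Pi)(u+v)\|^2,\label{Dpoly}
\end{align}
so \eqref{coef} holds. The values of $F$ in the two groups of stages are
\begin{equation}\label{Fpoly}
\tfrac12\big(\|w+u_i\|^2-\|w\|^2\big)\qquad\text{and}\qquad\big(v_i,\;w+(\Pi u)_i+\tfrac12v_i\big).
\end{equation}

\smallskip\noindent{\bf Proof that $q\le q_0$.}
Take a conservative configuration with $D(\Psi)\le\eta^2$, where $0<\eta\le1$. Let $\Phi$ be the vector polynomial with components in $\mathcal U$ and values $\Phi(i)=w+(\Pi u)_i$. By \eqref{Dpoly}, $\Phi(i)=w+u_i+O(\eta)$. By \eqref{Fpoly}, $\|w+u_i\|=1$. So the polynomial $\|\Phi\|^2-1$, of degree at most $2m$, is $O(\eta)$ at $2m+1$ fixed points, and all of its coefficients are $O(\eta)$.

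It follows that $\Phi(\theta)=O(1)$ for $|\theta|\le\eta^{-1/(2m)}$. Rescaling this interval to $[-1,1]$ shows that the coefficient of $\theta^j$ in $\Phi$ is $O(\eta^{j/(2m)})$. As $\Phi$ has no terms of degree $1,\dots,k-1$,
\[
u_i=\Phi(i)-\Phi(0)+O(\eta)=O(\eta^{k/(2m)}).
\]
By \eqref{Dpoly}, $u+v$ is within $O(\eta)$ of a constant tuple. It vanishes at $i=0$, so $v=-u+O(\eta)$. Thus $\|\Psi\|^{q_0}\lesssim\eta^2$. This shows that $d(t)\gtrsim t^{q_0}$ for small $t$, and so $q\le q_0$.

\smallskip\noindent{\bf Proof that $q\ge q_0$.}
We use the identity
\[
1+\theta^{2m}=(1-\theta^{2k})^2+\theta^{2k}\big(2-\theta^{2k}+\theta^{2m-2k}\big).
\]
Because $m\ge2k$, the last factor is at least $1$ on the real line. It is therefore equal to $g_1^2+g_2^2$ for real polynomials $g_1,g_2$ of degree at most $m-k$. The vector polynomial $\Phi=(1-\theta^{2k},\,\theta^kg_1,\,\theta^kg_2)$ has components in $\mathcal U$, and $\|\Phi(\theta)\|^2=1+\theta^{2m}$. For small $\tau>0$ set $w=\Phi(0)$, $u_i=\Phi(\tau i)-w$ and $v=-u$. Then $\Pi u=u$, so $D(\Psi)=0$ and the values \eqref{Fpoly} are $\pm\frac12(\tau i)^{2m}$. Also $\|\Psi\|\ge\|u_1\|\ge\tau^k$. Lemma \ref{lem:repair} gives $\tau^{kq}\lesssim\tau^{4m}$, and hence $q\ge q_0$.

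\smallskip\noindent{\bf Arranging \eqref{times}.}
For $\Lambda=\diag(\lambda)$ with positive entries, replace $(\mA,\vb)$ by $(\mA\Lambda,\Lambda\vb)$. This changes $M$ to $\Lambda M\Lambda$. The map $\Psi\mapsto\Lambda^{-1}\Psi$ matches the conservative configurations of the two methods and preserves $D$, so $q$ is unchanged. We restrict $\lambda$ to the simplex $\vb^T\lambda=1$, which gives consistency. There the equation $c_i-c_j=l$ reads $(\mA_{i\cdot}-\mA_{j\cdot}-l\vb^T)\lambda=0$. For $i\neq j$ this linear form is nonzero. If $l=0$, this is because $\mA$ is invertible. If $l\ne0$, it is because a difference of two rows has at most two nonzero entries in the last $2m\ge4$ columns. So almost every $\lambda$ in the simplex gives \eqref{times}.
\end{proof}

\section{The best exponent at each order}\label{sec:methods}

An algebraically stable DIRK method has order at most four \cite{Hairer}. The order conditions limit how small $q$ can be. Below, a dot denotes the entrywise product of vectors.

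\begin{lem}\label{lem:order}
Let the method satisfy \eqref{coef}. If its order is at least two, then $q\ge4$. If its order is four, then $q\ge8$, and with $\vg_1=\vc\cdot\vc+\mA\vc$ and $\vg_2=\vc\cdot\mA\vc$ the following hold.
\begin{enumerate}
\item[(a)] If $\vg_2\in\spn\{\ve,\vc,\vg_1\}$, then $q=\infty$.
\item[(b)] If $\ker M=\spn\{\ve,\vc\}$ and $\ve,\vc,\vg_1,\vg_2$ are linearly independent, then $q=8$.
\end{enumerate}
\end{lem}

\begin{proof}
Order two gives $\ve^TM\ve=2\vb^T\vc-1=0$. So $M\ve=0$, and $q\ge4$. Order four gives $\vc^TM\vc=2\vb^T\vg_2-\frac14=0$, so $M\vc=0$ as well. Since $\delta(\ve\ve^T)=\vc$, Lemma \ref{lem:criteria}(b) gives $q\ge8$.

(a) Choose $\xi$ with $\vg_2+\xi\vg_1\in\spn\{\ve,\vc\}$, and let $G=\ve\ve^T+(\vc+\xi\ve)(\vc+\xi\ve)^T$. Then $MG=0$, and $\delta(G)=(1+\xi^2)\vc+\vg_2+\xi\vg_1$ lies in $\operatorname{range}G=\spn\{\ve,\vc\}$. Lemma \ref{lem:criteria}(c) applies.

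(b) Take a conservative configuration and let $\eta=D(\Psi)^{1/2}$, so that $\eta\lesssim1$. Projecting $\Psi$ onto $\ker M$ gives $\psi_i=u+c_iv+O(\eta)$ with $u,v=O(1)$. The equations $F_i=0$ become
\[
(u,w)\,\ve+\big((v,w)+\|u\|^2\big)\vc+(u,v)\,\vg_1+\|v\|^2\vg_2=O(\eta).
\]
By linear independence each coefficient is $O(\eta)$. Hence $\|v\|\lesssim\eta^{1/2}$, and then $\|u\|^2\lesssim\|v\|+\eta\lesssim\eta^{1/2}$. So $\|\Psi\|^8\lesssim D(\Psi)$ and $q\le8$.
\end{proof}

\subsection{The SDIRK4 method}
The three stage fourth order algebraically stable method \cite{Crouzeix} used in \cite{Driscoll1} is
\begin{equation}\label{SDIRK4}
\mA=\begin{pmatrix}\frac{1+\alpha}2&0&0\\[2pt]-\frac\alpha2&\frac{1+\alpha}2&0\\[2pt]1+\alpha&-(1+2\alpha)&\frac{1+\alpha}2\end{pmatrix},\qquad
\vb=\frac1{6\alpha^2}\begin{pmatrix}1\\6\alpha^2-2\\1\end{pmatrix},\qquad
\alpha=\frac2{\sqrt3}\cos\frac\pi{18}.
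\end{equation}
Here $\alpha\approx1.137$ and $\vc=\frac12(1+\alpha,\,1,\,1-\alpha)^T$, so \eqref{times} holds. The vector $(1,-2,1)$ is orthogonal to $\ve$ and $\vc$, and its inner product with $\vg_1$ is $\frac12\alpha(1+3\alpha)\ne0$. Thus $\ve,\vc,\vg_1$ span $\R^3$, and $q=\infty$ by Lemma \ref{lem:order}(a). The worst case error of this method grows linearly in $N$, even though $M\neq0$.

\subsection{A four stage fourth order method}
One more stage is enough to remove the linear growth. Consider
\begin{equation}\label{new}
\renewcommand{\arraystretch}{1.3}
\mA=\begin{pmatrix}
\frac23&0&0&0\\
-\frac47&\frac23&0&0\\
-\frac{475}{504}&\frac{85}{72}&\frac23&0\\
\frac{3637}{5112}&-\frac{3325}{5112}&-\frac{28}{71}&\frac23
\end{pmatrix},\qquad
\vb=\frac1{240}\begin{pmatrix}71\\49\\49\\71\end{pmatrix},\qquad
\vc=\frac1{21}\begin{pmatrix}14\\2\\19\\7\end{pmatrix}.
\end{equation}
Families of algebraically stable methods of this kind go back to Burrage \cite{Burrage}; these coefficients were selected to meet Lemma \ref{lem:order}(b). Condition \eqref{times} holds, and direct computation gives
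\[
172800\,M=37142\,\vn_1\vn_1^T+55\,\vn_2\vn_2^T,\qquad
\vn_1=(1,-1,-1,1)^T,\quad\vn_2=(17,7,-7,-17)^T .
\]
Both $\vn_1$ and $\vn_2$ are orthogonal to $\ve$ and $\vc$. So \eqref{coef} holds and $\ker M=\spn\{\ve,\vc\}$.

The quadrature rule $(\vb,\vc)$ is symmetric about $\frac12$ and has $\sum_ib_i(c_i-\frac12)^2=\frac1{12}$, so it is exact for cubics. The identity $\vc^TM\vc=0$ gives $\vb^T(\vc\cdot\mA\vc)=\frac18$. The identity $M\ve=0$ gives $\mA^T\vb=\vb\cdot(\ve-\vc)$, and from it $\vb^T\mA\vc=\frac16$, $\vb^T\mA(\vc\cdot\vc)=\frac1{12}$ and $\vb^T\mA^2\vc=\frac1{24}$. The method therefore has order four.

Finally, $\mA\vc=\frac1{126}(56,-40,11,35)^T$, so that
\[
882\,\vg_1=(784,-272,799,343)^T,\qquad2646\,\vg_2=(784,-80,209,245)^T .
\]
The inner products of these two vectors with $(\vn_1,\vn_2)$ are $(600,0)$ and $(900,7140)$. Hence $\ve,\vc,\vg_1,\vg_2$ are linearly independent, and $q=8$. Together with Lemma \ref{lem:order}, this proves the following.

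\begin{cor}
Among the DIRK methods that satisfy \eqref{coef} and have order at least $p$, the smallest value of $1-1/q$ is $1/2$ for $p=1$, $3/4$ for $p=2,3$, and $7/8$ for $p=4$. These values are attained by backward Euler, by \eqref{SDIRK3} and by \eqref{new}.
\end{cor}

\section{Stopping the corrections}\label{sec:corr}

The explicit corrections of \cite{Grant} and the stabilized corrections of \cite{Driscoll1} improve each stage value by iteration, and \cite{Driscoll1} suggests ending the iteration when a residual tolerance is met. Our results indicate how to scale this tolerance. However the accepted stage values $y^{(i)}$ were found, their residuals
\[
r_i=y_n+\dt\sum_{j=1}^ia_{ij}f(y^{(j)})-y^{(i)}
\]
involve only values of $f$ that the method computes anyway.

\begin{cor}
Assume \eqref{contractive}, \eqref{coef} and $y_0=z_0$. Let the stage values be arbitrary, let $y_{n+1}=y_n+\dt\sum_ib_if(y^{(i)})$, and let $\rho_n=\max_i\|r_i\|$ in step $n$. Then, for any sequence of step sizes,
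\[
\|z_N-y_N\|\le\frac{\Gamma}{\min_ia_{ii}}\Big(\sum_{n=0}^{N-1}\rho_n^\kappa\Big)^{1/\kappa}.
\]
\end{cor}

\begin{proof}
The relations \eqref{errors} hold in step $n$ with $\eps_i\dt=\rho_n/\min_ja_{jj}$. By Remark \ref{rmk:residual} we may apply \eqref{onestep} and sum over $n$.
\end{proof}

With constant steps and a fixed final time, a tolerance of order $\dt^{\,p+1-1/q}$ thus keeps $\|z_N-y_N\|$ of order $\dt^p$, uniformly in $L$. Adding up the local errors would call for a tolerance of order $\dt^{\,p+1}$. Under \eqref{times}, Theorem \ref{thm:lower} shows that no smaller power than $p+1-1/q$ gives this guarantee from the residual norms alone. The discretization error of $z_N$ itself is a separate matter, and may be subject to order reduction.

\section{Conclusions}\label{sec:conc}

We studied how stage perturbations accumulate in algebraically stable DIRK methods applied to contractive problems. The perturbation error at the final time is at most a constant times
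\[
\eps\,\min\big\{\dt LT_f,\;\dt^{1/q}\,T_f^{1-1/q}\big\},
\]
and for methods satisfying \eqref{times} this is the worst case up to a constant factor. For these methods the linear growth in the bounds of \cite{Driscoll1} is attained exactly when $q=\infty$, as happens for the implicit midpoint rule and for SDIRK4. For SDIRK3 the error never exceeds $3\eps\,\dt^{1/4}T_f^{3/4}$, and the method \eqref{new} has the slowest growth that is possible at order four.

The constants are explicit in Proposition \ref{prop:linear} and in the two examples, but we have not computed $\Gamma$ in general. The method \eqref{new} has been neither optimized for its constants nor tested numerically. We also do not claim the lower bound for methods in which two stage times coincide, although the upper bounds hold for them.

\begin{thebibliography}{99}

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

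\bibitem{Burnett} B. Burnett, S. Gottlieb, and Z. J. Grant, \emph{Stability analysis and performance evaluation of additive mixed-precision Runge--Kutta methods}, Commun. Appl. Math. Comput., 6 (2024).

\bibitem{Burrage} K. Burrage, \emph{Efficiently implementable algebraically stable Runge--Kutta methods}, SIAM J. Numer. Anal., 19 (1982), pp.~245--258.

\bibitem{BB} K. Burrage and J. C. Butcher, \emph{Stability criteria for implicit Runge--Kutta methods}, SIAM J. Numer. Anal., 16 (1979), pp.~46--57.

\bibitem{Crouzeix} M. Crouzeix, \emph{Sur la B-stabilit\'e des m\'ethodes de Runge--Kutta}, Numer. Math., 32 (1979), pp.~75--82.

\bibitem{Dekker} K. Dekker, \emph{Error bounds for the solution to the algebraic equations in Runge--Kutta methods}, BIT, 24 (1984), pp.~347--356.

\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J., 84 (1996), pp.~497--540.

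\bibitem{Driscoll1} J. Driscoll, S. Gottlieb, Z. J. Grant, C. Herrera, T. S. Kakumanu, M. H. Sawicki, and M. Stephens, \emph{Stable corrections for perturbed diagonally implicit Runge--Kutta methods}, arXiv:2603.24451, 2026.

\bibitem{Driscoll2} J. Driscoll, S. Gottlieb, Z. J. Grant, C. Herrera, T. S. Kakumanu, and M. Stephens, \emph{Smooth perturbations of diagonally implicit Runge--Kutta methods}, arXiv:2604.14479, 2026.

\bibitem{DT} Y. Drori and M. Teboulle, \emph{Performance of first-order methods for smooth convex minimization: a novel approach}, Math. Program., 145 (2014), pp.~451--482.

\bibitem{FSU} R. Frank, J. Schneid, and C. W. Ueberhuber, \emph{Stability properties of implicit Runge--Kutta methods}, SIAM J. Numer. Anal., 22 (1985), pp.~497--514.

\bibitem{Grant} Z. J. Grant, \emph{Perturbed Runge--Kutta methods for mixed precision applications}, J. Sci. Comput., 92 (2022).

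\bibitem{Hairer} E. Hairer, \emph{Highest possible order of algebraically stable diagonally implicit Runge--Kutta methods}, BIT, 20 (1980), pp.~254--256.

\bibitem{HZ} E. Hairer and M. Zennaro, \emph{On error growth functions of Runge--Kutta methods}, Appl. Numer. Math., 22 (1996), pp.~205--216.

\bibitem{Herrera} C. Herrera, J. Driscoll, S. Gottlieb, Z. J. Grant, T. S. Kakumanu, and A. Christlieb, \emph{Performance evaluation of stabilized corrections for mixed precision Runge--Kutta methods}, arXiv:2607.10967, 2026.

\bibitem{HS} W. H. Hundsdorfer and M. N. Spijker, \emph{On the algebraic equations in implicit Runge--Kutta methods}, SIAM J. Numer. Anal., 24 (1987), pp.~583--594.

\bibitem{Ryu} E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, \emph{Operator splitting performance estimation: tight contraction factors and optimal parameter selection}, SIAM J. Optim., 30 (2020), pp.~2251--2271.

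\bibitem{SS} M. V. Solodov and B. F. Svaiter, \emph{A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator}, Set-Valued Anal., 7 (1999), pp.~323--345.

\bibitem{Spijker} M. N. Spijker, \emph{The effect of the stopping of the Newton iteration in implicit linear multistep methods}, Appl. Numer. Math., 18 (1995), pp.~367--386.

\bibitem{Sturm} J. F. Sturm, \emph{Error bounds for linear matrix inequalities}, SIAM J. Optim., 10 (2000), pp.~1228--1248.

\end{thebibliography}

\end{document}
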